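\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{{\noindent\it Proof.}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\M}{\mathcal{M}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\RV}{\mathsf{RV}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}

\title{Truthful Non-deficit Auctions over Large Social Networks\\ Cannot Beat $1/m$-Weak Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-unit diffusion auction, a seller of $m$ identical items reaches buyers through invitations passed along a social network. The MUDAN mechanism of Fang et al.\ is incentive compatible (IC), individually rational (IR) and non-deficit. It is also $1/m$-weakly efficient: it obtains a $1/m$ fraction of the best welfare among the buyers who can be reached without an invitation from its last winner. This ratio was known to be optimal only for deterministic mechanisms that pay no rewards and waste no items. We remove all three restrictions. For fixed $m\geq2$ and $\lambda>0$ and a large number $n$ of buyers, an IC and IR mechanism that is $(1/m+\lambda)$-weakly efficient must, on some profile, run a deficit of $\Omega(n)$ times the optimal welfare. This holds even if the mechanism is randomised and is IC only up to a constant factor. A deficit of this order already lets VCG reach full efficiency. For deterministic mechanisms we prove the same bound when the mechanism may name its own last winner, provided no item goes to a buyer who depends on her invitation.
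\end{abstract}

\section{Introduction}

A seller on a social network knows only her own neighbours. To reach anyone else, she must persuade buyers to invite their competitors. {\em Diffusion auctions} \cite{li2017} are designed so that truthful bidding and inviting every neighbour form a dominant strategy. A buyer who would lose her item by sending an invitation can be satisfied in two ways: the seller lets her keep the item, or pays her a {\em reward}. The first costs welfare and the second costs money.

The VCG mechanism always takes the second option. It is efficient, but its deficit can grow linearly with the number of buyers \cite{li2017}. Even for one item, efficiency is incompatible with incentive compatibility (IC), individual rationality (IR) and non-deficit (ND) \cite{takanashi2019}, and for deterministic mechanisms so is a constant fraction of the optimal welfare \cite{xiao2023}. Takanashi et al.\ \cite{takanashi2019} trade welfare against deficit for one item. Zhang et al.\ \cite{zhang2026} use randomisation to obtain guarantees with an additive error for bounded valuations. With several items, IC itself is delicate. The early mechanisms of \cite{zhao2018,kawasaki2020} violate it, and the second was repaired only recently \cite{guo2025}.

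Fang, Zhang, Liu, Khoussainov and Xiao \cite{fang2023} obtained a multiplicative guarantee by changing the benchmark. Their mechanism MUDAN explores the network and hands out the $m$ items one at a time. {\em Weak efficiency} compares its welfare with the best allocation among the buyers who do not depend on an invitation from the last winner. MUDAN is IC, IR, ND and $1/m$-weakly efficient. The same paper shows that $1/m$ is optimal for deterministic mechanisms that are non-wasteful and pay no reward \cite[Theorem 9]{fang2023}. To our knowledge, this is the only earlier lower bound for weak efficiency.

That bound leaves a designer several ways out. Its network begins with a path of $m-1$ buyers, and non-wastefulness forces the mechanism to give each of them an item. One could withhold those items, buy them back with money collected further along, or offer them only with some probability. Fang et al.\ pursue rewards with a second mechanism, MUDAR, which is not IC. The impossibility results for the full optimum do not settle the matter, because weak efficiency is a different target; for one item, MUDAN meets it exactly. We therefore ask: {\em can rewards, waste or randomisation improve the ratio $1/m$?}

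\smallskip
\noindent{\bf Contribution.} We show that on large networks they cannot, unless the seller accepts a deficit of the same order as that of VCG.
{\bf First,} we neutralise rewards by hiding each buyer at a random position in a long path of zero-valued {\em relays}. Any compensation offered to her can be claimed by the relays, so the seller cannot afford it (Section~\ref{sec:relay}).
{\bf Then,} we build trees that MUDAN explores completely, and on which a better ratio commits a mechanism to more than $m$ items (Section~\ref{sec:fixed}).
{\bf Last,} we let the mechanism name its own last winner, and hence choose which part of the network the benchmark ignores. This needs a different, adaptive argument (Section~\ref{sec:own}).

For fixed $m\geq2$ and $\lambda>0$, and $n$ buyers with $n$ large, the results are as follows.
\begin{itemize}[leftmargin=*]
\item Every IC and IR mechanism, deterministic or randomised, that is $(1/m+\lambda)$-weakly efficient has a worst-case deficit of $\Omega(n)$ times the optimal welfare (Theorem~\ref{thm:fixed}).
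\item The same holds for deterministic mechanisms that name their own last winner, as long as no buyer who depends on her invitation receives an item (Theorem~\ref{thm:own}). This version extends to multi-demand buyers (Corollary~\ref{cor:multi}).
\item Both bounds survive if a buyer may multiply her utility by a fixed constant through misreporting. Both are tight in the ratio, by MUDAN, and in the order of the deficit, by VCG (Corollary~\ref{cor:threshold}).
\end{itemize}

The relay argument combines two known observations. Li et al.\ \cite{li2017} exhibit the deficit of VCG on a path of zero-valued intermediaries. Constantin et al.\ \cite{constantin2008} note, for online auctions with cancellations, that compensating displaced winners attracts speculators who have no use for the item. The two incentive inequalities we use are approximate forms of the payment conditions of Li, Hao and Zhao \cite{li2020}.

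\section{Model and problem formulation}\label{sec:model}

We use the single-demand model of \cite{fang2023} and add randomisation. A seller $s$ has $m\geq 2$ identical items and a neighbour set $r_s$ within a set $B$ of $n$ buyers. A {\em profile} $\theta$ gives each buyer $i$ a valuation $v_i\geq0$ for one item and a neighbour set $r_i\subseteq B$.

A buyer is {\em present} if a directed path leads from $s$ to her. An absent buyer has the silent report $(0,\varnothing)$, and she neither receives nor pays anything. As in \cite{fang2023}, properties of a mechanism are required on all profiles, including those with absent buyers. A present buyer $y$ is {\em behind} a buyer $u\neq y$ if every path from $s$ to $y$ passes through $u$. We write $B(u)$ for the set of present buyers who are not behind $u$.

A {\em mechanism} $\M$ assigns to each profile winning probabilities $\pi_i(\theta)\in[0,1]$ with $\sum_i\pi_i(\theta)\leq m$, and expected payments $p_i(\theta)\in\mathbb{R}$. A negative payment is a {\em reward}. The mechanism is {\em deterministic} if every $\pi_i(\theta)$ is $0$ or $1$. We use the following quantities:
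\begin{itemize}[leftmargin=*]
\item the {\em social welfare} $\SW(\theta)=\sum_i v_i\pi_i(\theta)$ and the {\em revenue} $\RV(\theta)=\sum_i p_i(\theta)$;
\item $\SW_\opt(\theta)$, the largest total valuation of at most $m$ present buyers;
\item $\SW_u(\theta)$, the largest total valuation of at most $m$ buyers of $B(u)$.
\end{itemize}

\begin{definition}
Let $0<\rho\leq1$ and $D\geq0$.
\begin{enumerate}[leftmargin=*]
\item $\M$ is {\em IR} if $v_i\pi_i(\theta)-p_i(\theta)\geq0$ for all $\theta$ and $i$.
\item $\M$ is {\em $\rho$-IC} if
\[
v_i\pi_i(\theta)-p_i(\theta)\ \geq\ \rho\,\bigl(v_i\pi_i(\theta')-p_i(\theta')\bigr)
\]
whenever $\theta'$ arises from $\theta$ by changing the report of a present buyer $i$ to some $(v_i',r_i')$ with $r_i'\subseteq r_i$ and silencing the buyers who become absent. IC is the case $\rho=1$.
\item $\M$ has {\em deficit at most $D$} if $\RV(\theta)\geq-D\cdot\SW_\opt(\theta)$ for all $\theta$. ND is the case $D=0$.
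\end{enumerate}
\end{definition}

\noindent{\bf MUDAN.} The mechanism works in rounds, one per item, and initially the buyers of $r_s$ are {\em explored}. When $m'$ items remain, an explored non-winner is {\em exhausted} if she is not among the $m'$ highest-valued explored non-winners. In each round, MUDAN explores the neighbours of winners and of exhausted buyers until nothing changes. A priority rule then gives an item to an explored buyer who is neither a winner nor exhausted. We write $w^*$ for the last winner. Our lower bounds hold for every priority rule and every way of breaking ties.

In \cite[Definition 7]{fang2023}, the benchmark is defined through MUDAN's last winner. To judge another mechanism, one can keep that buyer, or let the other mechanism supply its own. We treat both readings.

\begin{definition}
Let $0<\epsilon\leq1$, and consider profiles with at least one present buyer.
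\begin{enumerate}[leftmargin=*]
\item $\M$ is {\em $\epsilon$-weakly efficient} if $\SW(\theta)\geq\epsilon\,\SW_{w^*}(\theta)$ for every $\theta$, where $w^*$ is the last winner of MUDAN on $\theta$.
\item A deterministic $\M$ is {\em $\epsilon$-anchored} if every $\theta$ has a present buyer $u$, called an {\em anchor}, such that no buyer behind $u$ receives an item and $\SW(\theta)\geq\epsilon\,\SW_u(\theta)$.
\end{enumerate}
\end{definition}

The anchor may be chosen after seeing the whole profile, and she need not win. Buyers behind $w^*$ are never explored, so MUDAN gives them no item. The following result therefore shows that MUDAN is also $1/m$-anchored.

\begin{theorem}[{\cite[Theorem 8]{fang2023}}]\label{thm:mudan}
MUDAN is IC, IR, ND and $1/m$-weakly efficient.
\end{theorem}

It is enough to rule out ratios $1/m+\lambda$ with $0<\lambda\leq1/m$. For such $\lambda$ we fix
\begin{equation}\label{eq:par}
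\delta=\lambda m\leq 1,\qquad \eta=\delta/8,\qquad \gamma=8/\lambda,\qquad\text{so that}\quad 2m/\gamma=\delta/4 .
\end{equation}

\section{A lower bound for weak efficiency}

\subsection{Neutralising rewards with relays}\label{sec:relay}

Suppose a buyer could win an item at a profit by inviting nobody. A deterministic IC mechanism without rewards must then let her win when she does invite. We show that a mechanism with bounded deficit faces almost the same constraint.

\smallskip
\noindent{\bf Skeletons.} Let $X$ be a finite set of {\em sites}, where site $x$ has a {\em base value} $v_x\geq1$. A {\em skeleton} is a rooted tree whose non-root nodes are sites. A site is {\em below} a node if it is a proper descendant of that node. A site is a {\em leaf} if it has no children, and {\em internal} otherwise. For an internal site $x$ of a skeleton $T$, let $T|x$ be the skeleton obtained by deleting all sites below $x$.

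\smallskip
\noindent{\bf From skeletons to profiles.} Fix integers $e\geq0$ and $L\geq1$ with $e+|X|L\leq n$. Reserve $e$ {\em entrance} buyers $c_1,\ldots,c_e$, and $L$ buyers $x[1],\ldots,x[L]$ for each site $x$. A {\em placement} $\ell$ chooses a position $\ell_x\in\{1,\ldots,L\}$ for every $x\in X$. The profile $\theta(T,\ell)$ is the following tree.
\begin{itemize}[leftmargin=*]
\item The root becomes the path $s\to c_1\to\cdots\to c_e$, which is just $s$ if $e=0$.
\item A leaf $x$ becomes the path $x[1]\to\cdots\to x[\ell_x]$, and $x[\ell_x]$ has valuation $v_x$.
\item An internal site $x$ becomes the path $x[1]\to\cdots\to x[L]$, and $x[\ell_x]$ has valuation $(1+\eta)v_x$.
\item For every child $y$ of a node, an edge leads from the end of that node's path to $y[1]$.
\end{itemize}
All other valuations are $0$, and unused buyers are absent. We call $x[\ell_x]$ the {\em bidder} of $x$, and the other buyers on its path {\em relays}. Let $\pi_x(T,\ell)$ be the winning probability of the bidder of $x$ in $\theta(T,\ell)$. No valuation exceeds $v_{\max}=(1+\eta)\max_{x\in X}v_x$. We write $z^+=\max\{z,0\}$.

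\begin{lemma}\label{lem:relay}
Let $\M$ be $\rho$-IC and IR with deficit at most $D$. Let $x$ be an internal site of a skeleton $T$, and let $\ell$ be a uniformly random placement. Then
\[
\E_\ell\Bigl[\bigl(\rho\eta\,\pi_x(T|x,\ell)-(1+\eta)\,\pi_x(T,\ell)\bigr)^+\Bigr]\ \leq\ \xi,\qquad\text{where}\quad \xi=\frac{(1+D)\,m\,v_{\max}}{\rho L}.
\]
If $\M$ never pays a reward, the left-hand side is $0$ for every $L$.
\end{lemma}

\begin{proof}
Fix the positions of all sites other than $x$. Let $\theta^k$ be the profile $\theta(T,\ell)$ with $\ell_x=k$. Let $\theta^0$ be the profile that has the same network and agrees with these profiles outside the path of $x$, but in which all of $x[1],\ldots,x[L]$ have valuation $0$.

Put $R_k=-p_{x[k]}(\theta^0)$. By IR, $R_k\geq0$. Also by IR, the buyers outside the path of $x$ pay at most $\SW(\theta^0)\leq mv_{\max}$ in total. Since $\RV(\theta^0)\geq-Dmv_{\max}$, we get
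\begin{equation}\label{eq:budget}
\sum_{k=1}^L R_k\leq(1+D)\,m\,v_{\max}.
\end{equation}

Now let $\ell_x=k$. Let $(\pi,p)$ be the outcome of $x[k]$ in $\theta^k$, and let $(\pi',p')$ be her outcome in $\theta(T|x,\ell)$. We use two deviations.
\begin{itemize}[leftmargin=*]
\item In $\theta^0$, buyer $x[k]$ can bid $(1+\eta)v_x$, which produces $\theta^k$. Her true valuation is $0$, so $R_k\geq-\rho p$.
\item In $\theta^k$, she can bid $v_x$ and withhold her invitations, which produces $\theta(T|x,\ell)$. IR in that profile gives $p'\leq v_x\pi'$. Hence
\[
(1+\eta)v_x\pi-p\ \geq\ \rho\bigl((1+\eta)v_x\pi'-p'\bigr)\ \geq\ \rho\eta v_x\pi'.
\]
\end{itemize}
Together these give $v_x\bigl(\rho\eta\pi'-(1+\eta)\pi\bigr)\leq-p\leq R_k/\rho$. As $v_x\geq1$ and $R_k\geq0$, it follows that $\bigl(\rho\eta\pi'-(1+\eta)\pi\bigr)^+\leq R_k/\rho$. Average over $k$ using \eqref{eq:budget}, and then over the other positions. If there are no rewards, every $R_k$ is $0$.
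\end{proof}

\subsection{The bound for randomised mechanisms}\label{sec:fixed}

We need arbitrarily deep trees that MUDAN explores in full. An entrance of $m-1$ buyers uses up all but one of its items. After that, each level contains a {\em pacer}, a leaf that slightly outbids the rest of the level and so keeps the exploration going. Serving the pacer earns a ratio of about $1/m$. To earn more, a mechanism must serve other sites of the level, and the next level may be attached to any of them.

\smallskip
\noindent{\bf The construction.} Let $K=\lceil64/(\rho\lambda^2)\rceil$ and $e=m-1$. For $1\leq t\leq K+1$, {\em level} $t$ consists of a pacer $(t,0)$ with base value $(1+2\eta)\gamma^t$, and $m-1$ {\em ordinary} sites $(t,1),\ldots,(t,m-1)$ with base value $\gamma^t$. Since $\eta\leq1/8$, every valuation on level $t$ is at most $2\gamma^t$, and $v_{\max}\leq2\gamma^{K+1}$.

For $a\in\{1,\ldots,m-1\}^K$, the skeleton $T^a_t$ consists of levels $1,\ldots,t$. The sites of level $1$ are the children of the root. For $q<t$, the sites of level $q+1$ are the children of $(q,a_q)$. Thus $T^a_t$ depends only on $a_1,\ldots,a_{t-1}$, and
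\begin{equation}\label{eq:cut}
T^a_{K+1}|(t,a_t)=T^a_t\qquad(1\leq t\leq K).
\end{equation}

\begin{lemma}\label{lem:explore}
In every profile $\theta(T^a_t,\ell)$, no buyer is behind the last winner $w^*$ of MUDAN. Hence $\SW_{w^*}=\SW_\opt\geq m\gamma^t$.
\end{lemma}

\begin{proof}
In round $q\leq m-1$, the only explored non-winner is $c_q$, so she wins. In round $m$, every explored buyer except $w^*$ is an earlier winner or is exhausted. Therefore all of $B(w^*)$ is explored. The earlier winners have valuation $0$, so $w^*$ has the highest valuation in $B(w^*)$.

Take a buyer $u$ outside the entrance who has someone behind her, and let $q$ be the level of her site. If the site is ordinary, then $v_u\leq(1+\eta)\gamma^q$, and the bidder of the pacer $(q,0)$ has a higher valuation. If the site is the pacer, then $u$ is a relay, and the bidder of $(q,1)$ has a higher valuation. In both cases that bidder belongs to a sibling site and lies in $B(u)$. So $u\neq w^*$.

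Finally, level $t$ has $m$ bidders with valuation at least $\gamma^t$.
\end{proof}

\begin{lemma}\label{lem:ordinary}
If $\M$ is $(1/m+\lambda)$-weakly efficient, then $\sum_{j=1}^{m-1}\pi_{(t,j)}(T^a_t,\ell)\geq\delta/2$ for all $a$, $t$ and $\ell$.
\end{lemma}

\begin{proof}
Let $\sigma$ denote the sum. By Lemma~\ref{lem:explore}, the welfare is at least $(1+\delta)\gamma^t$. The pacer of level $t$ contributes at most $(1+\delta/4)\gamma^t$. The ordinary sites of level $t$ are leaves, so they contribute $\sigma\gamma^t$. The earlier levels contribute at most $2m\gamma^{t-1}=(\delta/4)\gamma^t$. Hence $1+\delta\leq1+\delta/2+\sigma$.
\end{proof}

\begin{theorem}\label{thm:fixed}
For all $m\geq2$, $0<\lambda\leq1/m$ and $0<\rho\leq1$ there is a constant $C_1$ with the following property. If $D\geq 0$ and $n\geq C_1(1+D)$, then no $\rho$-IC and IR mechanism with deficit at most $D$, deterministic or randomised, is $(1/m+\lambda)$-weakly efficient.
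\end{theorem}

\begin{proof}
Put $L_0=64\gamma^{K+1}/(\rho\lambda)^2$, $L=\lceil(1+D)L_0\rceil$ and $C_1=2m(K+2)L_0$. The construction uses $m-1+m(K+1)L\leq C_1(1+D)$ buyers. In Lemma~\ref{lem:relay} we have
\[
\xi\leq\frac{2m\gamma^{K+1}}{\rho L_0}=\frac{\rho\lambda^2m}{32}.
\]

Suppose such a mechanism exists. Draw $a$ and $\ell$ uniformly and independently, and write $x_t=(t,a_t)$ for $1\leq t\leq K$. The profile $\theta(T^a_t,\ell)$ is independent of $a_t$, so Lemma~\ref{lem:ordinary} gives
\[
\E\bigl[\pi_{x_t}(T^a_t,\ell)\bigr]\geq\frac{\delta}{2(m-1)}\geq\frac\lambda2 .
\]
For each fixed $a$, apply Lemma~\ref{lem:relay} to $T^a_{K+1}$ and $x_t$. Using \eqref{eq:cut} and averaging over $a$, we obtain
\[
(1+\eta)\,\E\bigl[\pi_{x_t}(T^a_{K+1},\ell)\bigr]\ \geq\ \frac{\rho\eta\lambda}{2}-\xi\ \geq\ \frac{\rho\lambda^2m}{16}-\frac{\rho\lambda^2m}{32}\ =\ \frac{\rho\lambda^2m}{32}.
\]
The bidders of $x_1,\ldots,x_K$ are distinct buyers of the single profile $\theta(T^a_{K+1},\ell)$, so their winning probabilities add up to at most $m$. Summing over $t$ gives $(1+\eta)m\geq K\rho\lambda^2m/32\geq2m$. This contradicts $\eta\leq1/8$.
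\end{proof}

\noindent{\bf Remark.} The proof uses the welfare guarantee only on trees that MUDAN explores completely. The theorem therefore applies to every benchmark that equals the true optimum on those trees. It also shows that no modification of MUDAR can be IR, ND and $\rho$-IC for a fixed $\rho$ on networks of all sizes while keeping a fixed ratio above $1/m$.

\section{Mechanisms that choose their own last winner}\label{sec:own}

The previous argument does not apply to anchored mechanisms. When a new level is attached below a winner, the mechanism can make her the anchor and ignore that level. We respond by attaching two branches below two different winners. If the mechanism keeps ignoring the more valuable branch, it must follow the other one to its end, and we lengthen that one until the items run out.

\smallskip
\noindent{\bf The construction.} Let $e=0$, $Q=m(m+1)+1$ and $N=1+m(Q+2)$. For $1\leq t\leq N$, the {\em star of rank $t$}, or star $t$, is a set of $m+1$ sites with base value $\gamma^t$. A {\em star tree} is a skeleton in which
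\begin{itemize}[leftmargin=*]
\item the children of the root form star $1$, and
\item the children of each internal site form one star, whose rank exceeds that of the site's own star.
\end{itemize}
The sites of a star are siblings, so either all or none of them are below a given node. If $T$ is a star tree, then so is $T|x$. A star tree is determined by which stars occur and by their parents. Hence there are at most $S=((m+1)N)^N$ star trees, and each has fewer than $N$ internal sites. Put
\[
L_0=\frac{32\,SN\gamma^N}{\rho^2\lambda},\qquad L=\lceil(1+D)L_0\rceil,\qquad C_2=2(m+1)NL_0 .
\]
The construction uses $(m+1)NL\leq C_2(1+D)$ buyers.

In Lemmas~\ref{lem:persist}--\ref{lem:step} we assume that $n\geq C_2(1+D)$ and that $\M$ is deterministic, $\rho$-IC, IR and $(1/m+\lambda)$-anchored, with deficit at most $D$.

\begin{lemma}\label{lem:persist}
There is a placement $\ell$ such that, for every star tree $T$ and every internal site $x$ of $T$, $\pi_x(T|x,\ell)=1$ implies $\pi_x(T,\ell)=1$.
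\end{lemma}

\begin{proof}
Draw $\ell$ uniformly. If the implication fails for $(T,x)$, the random variable in Lemma~\ref{lem:relay} equals $\rho\eta$. So it fails with probability at most $\xi/(\rho\eta)$. Since $v_{\max}\leq2\gamma^N$ and $\eta=\lambda m/8$,
\[
\frac{\xi}{\rho\eta}\leq\frac{16\gamma^N}{\rho^2\lambda L_0}=\frac1{2SN}.
\]
There are at most $SN$ pairs $(T,x)$, so with probability at least $1/2$ it fails for none of them.
\end{proof}

Fix this placement. Say that a site $x$ {\em wins in $T$} if $\pi_x(T,\ell)=1$. At most $m$ sites win in any star tree. Payments play no further part in the argument.

\begin{lemma}\label{lem:anchor}
Every star tree $T$ has a site $z$ such that no site below $z$ wins, and the highest-ranked star not below $z$ contains a winning leaf.
\end{lemma}

\begin{proof}
Let $u$ be an anchor of $\theta(T,\ell)$, and let $z$ be the site whose path contains $u$. The bidders of the sites below $z$ are behind $u$, so they do not win. Let $t$ be the highest rank of a star not below $z$; star $1$ is one such star. Star $t$ has at least $m$ sites other than $z$, and their bidders lie in $B(u)$. Hence $\SW_u\geq m\gamma^t$ and $\SW\geq(1+\delta)\gamma^t$.

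No site of rank above $t$ wins. If at most one site of star $t$ won, then by \eqref{eq:par}
\[
\SW\leq(1+\eta)\gamma^t+2m\gamma^{t-1}=(1+3\delta/8)\gamma^t,
\]
which is too small. So at least two sites of star $t$ win. The children of an internal site of star $t$ have rank above $t$, so they are below $z$. That site is not itself below $z$, and hence it equals $z$. Star $t$ thus has at most one internal site, and one of its winners is a leaf.
\end{proof}

In particular, the highest-ranked star that contains a winning site contains a winning leaf.

Let $x$ be a leaf of a star tree $T$. An {\em extension of $T$ at $x$} is a star tree $T'$ obtained by adding one or more stars below $x$, each of higher rank than every star of $T$. Note that $T'|x=T$.

\begin{lemma}\label{lem:dichotomy}
Let $x$ be a winning leaf of $T$, and let $T'$ be an extension of $T$ at $x$. If no site below $x$ wins in $T'$, then the highest-ranked star of $T$ contains a winning leaf of $T'$.
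\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:anchor} to $T'$ to obtain $z$, and let $A$ be the highest-ranked star not below $z$. As $A$ contains a winning leaf, it is not below $x$. So $A$ is a star of $T$, and the children of $x$ outrank it. These children are therefore below $z$, which means that $x=z$ or $x$ is below $z$. By Lemma~\ref{lem:persist}, $x$ wins in $T'$, so $x$ is not below $z$. Hence $z=x$, and $A$ is the highest-ranked star of $T$.
\end{proof}

We now collect winners along a single branch. A {\em ladder of depth $r$} is a star tree $G$ with nodes $x_0,x_1,\ldots,x_r$, where $x_0$ is the root and each $x_i$ with $i\geq1$ is a site below $x_{i-1}$, such that
\begin{enumerate}[label=(\alph*)]
\item $x_i$ wins in $G|x_i$ for $1\leq i\leq r$;
\item every star below $x_r$ outranks every star of $G$ not below $x_r$;
\item some site below $x_r$ wins in $G$.
\end{enumerate}

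\begin{lemma}\label{lem:step}
Suppose a ladder of depth $r$ uses only ranks up to $h$, and $h+Q+2\leq N$. Then some ladder of depth $r+1$ uses only ranks up to $h+Q+2$.
\end{lemma}

\begin{proof}
Let $G,x_0,\ldots,x_r$ be the given ladder, and suppose that the conclusion fails. Every tree in this proof arises from $G$ by adding stars of rank at most $h+Q+2$ below $x_r$. Such additions preserve (a).

Let $T$ be such a tree, possibly $G$ itself. Let $x$ be a winning leaf of $T$ below $x_r$, and let $T'$ be an extension of $T$ at $x$ within the same bound on ranks. If a site below $x$ won in $T'$, then $T'$ with $x_{r+1}=x$ would be a ladder of depth $r+1$. So this never happens, and Lemma~\ref{lem:dichotomy} applies to every such triple $(T,x,T')$.

Let $A$ be the highest-ranked star of $G$. Let $g$ be a winning leaf in the highest-ranked star of $G$ that contains a winner. By (b) and (c), both $A$ and $g$ are below $x_r$. Form $G_1$ from $G$ by attaching star $h+1$ to $g$. For $q=1,\ldots,Q$, suppose $G_q$ is an extension of $G$ at $g$ by the stars $h+1,\ldots,h+q$, and proceed as follows.
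\begin{enumerate}[leftmargin=*]
\item Lemma~\ref{lem:dichotomy} for $(G,g,G_q)$ gives a site $y_q\in A$ that is a winning leaf of $G_q$. As $g$ is internal in $G_q$, we have $y_q\neq g$.
\item Form $F_q$ from $G_q$ by attaching star $h+Q+2$ to $y_q$. Lemma~\ref{lem:dichotomy} for $(G_q,y_q,F_q)$ gives a site $b_q$ of star $h+q$ that is a winning leaf of $F_q$.
\item Form $G_{q+1}$ from $G_q$ by attaching star $h+q+1$ to $b_q$.
\end{enumerate}

Since $|A|=m+1$ and $Q>m(m+1)$, some site $y$ equals $y_q$ for at least $m+1$ values of $q$. This site is a leaf of $G$ other than $g$, so it is still a leaf of $G_{Q+1}$. Form $F$ from $G_{Q+1}$ by attaching star $h+Q+2$ to $y$.

The stars of $F$ below $b_q$ are exactly $h+q+1,\ldots,h+Q+1$. So $F|b_q=F_q$ whenever $y_q=y$. By Lemma~\ref{lem:persist}, $b_q$ wins in $F$ for each of these values of $q$. This gives at least $m+1$ distinct winners in $F$, a contradiction.
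\end{proof}

\begin{theorem}\label{thm:own}
For all $m\geq2$, $0<\lambda\leq1/m$ and $0<\rho\leq1$ there is a constant $C_2$ with the following property. If $D\geq0$ and $n\geq C_2(1+D)$, then no deterministic $\rho$-IC and IR mechanism with deficit at most $D$ is $(1/m+\lambda)$-anchored.
\end{theorem}

\begin{proof}
Take $C_2$ as above and suppose such a mechanism exists. By Lemma~\ref{lem:anchor}, star $1$ alone is a ladder of depth $0$. Since $N=1+m(Q+2)$, we can apply Lemma~\ref{lem:step} $m$ times and obtain a ladder $G$ of depth $m$. By (a) and Lemma~\ref{lem:persist}, the sites $x_1,\ldots,x_m$ all win in $G$. By (c), a further site wins. This needs $m+1$ items.
\end{proof}

\noindent{\bf Tightness.} The two theorems determine the order of the deficit needed for every fixed ratio.

\begin{corollary}\label{cor:threshold}
Fix $m\geq2$ and $0<\epsilon\leq1$. Let $D^*(n)$ be the infimum of all $D\geq 0$ for which some IC and IR mechanism on $n$ buyers with deficit at most $D$ is $\epsilon$-weakly efficient. Then $D^*(n)=0$ if $\epsilon\leq1/m$, and $D^*(n)=\Theta(n)$ if $\epsilon>1/m$. The same holds for deterministic $\epsilon$-anchored mechanisms.
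\end{corollary}

\begin{proof}
For $\epsilon\leq1/m$, use Theorem~\ref{thm:mudan}. For $\epsilon>1/m$, apply Theorem~\ref{thm:fixed} or Theorem~\ref{thm:own} with $\rho=1$ and $\lambda=\min\{\epsilon-1/m,1/m\}$. This gives $D^*(n)\geq n/C_1-1$ or $D^*(n)\geq n/C_2-1$, respectively.

For the upper bound we use VCG on the network \cite{li2017,guo2025}. It allocates efficiently and charges a present buyer $i$ the amount $H_i-\sum_{j\neq i}v_j\pi_j$, where $H_i$ is the optimal welfare of $B(i)\setminus\{i\}$. The value $H_i$ does not depend on her report, and her utility is the true welfare of the allocation minus $H_i$. So VCG is IC and IR. Each utility is at most $\SW_\opt$, so $\RV\geq-(n-1)\SW_\opt$. Being efficient, VCG is $1$-weakly efficient. It is also $1$-anchored, since any present buyer with nobody behind her is an anchor.
\end{proof}

\noindent{\bf Remark.} For $\rho=1$ the proofs give $C_1=(1/\lambda)^{O(1/\lambda^2)}$ and $C_2=(1/\lambda)^{O(m^3)}$. These sizes come from the relays. For mechanisms without rewards, the last sentence of Lemma~\ref{lem:relay} lets us take $L=1$. Then $O(m/(\rho\lambda^2))$ buyers suffice in Theorem~\ref{thm:fixed}, and $O(m^4)$ buyers suffice in Theorem~\ref{thm:own}.

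Both theorems also hold when all ties between buyers are mutual. Add the reverse of every edge between buyers, and let the deviating bidder in Lemma~\ref{lem:relay} keep reporting her predecessor. This changes neither who is present nor who is behind whom.

\section{Multi-demand auctions}

In the multi-demand model of \cite{fang2023}, buyer $i$ has marginal valuations $v_{i,1}\geq\cdots\geq v_{i,m}\geq0$ and may receive several items. The benchmarks $\SW_\opt$ and $\SW_u$ add up the $m$ largest marginal valuations of the buyers concerned, and the other definitions carry over. The mechanism MUDAN-$m$ is IC, IR and ND, and has ratio $1/m$ with respect to its last winner \cite[Theorem 12]{fang2023}. It explores nobody behind her, so it is $1/m$-anchored. Our second bound matches this guarantee.

\begin{corollary}\label{cor:multi}
Theorem~\ref{thm:own} holds, with the same constant, for deterministic multi-demand mechanisms.
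\end{corollary}

\begin{proof}
Run the multi-demand mechanism on valuation vectors of the form $(v_i,0,\ldots,0)$. Set $\pi_i=1$ exactly when $i$ receives at least one item, and let $p_i$ be her total payment. This is a deterministic single-demand mechanism with the same utilities, revenue, welfare and benchmarks. Each of its deviations is available in the multi-demand mechanism, and each anchor remains an anchor. Theorem~\ref{thm:own} applies to it.
\end{proof}

\section{Conclusion and future work}

On networks of unrestricted size, the ratio $1/m$ of MUDAN is optimal among all IC, IR and ND mechanisms, including those that pay rewards, discard items or randomise. Among deterministic mechanisms, it remains optimal when each mechanism chooses its own anchor. For fixed $m$, any fixed improvement requires a deficit of the same order as that of VCG.

We leave three questions open. (1) With rewards, our networks are exponentially large, and we do not determine the smallest size at which the bounds take effect. (2) Theorem~\ref{thm:own} covers deterministic mechanisms only, and a mechanism that draws its anchor at random might do better on average. (3) If a mechanism may choose $k\geq2$ anchors, is the best ratio $k/m$?

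\end{document}
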